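\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Image}{\operatorname{Im}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\name}[1]{{\bf\emph{(#1)}}}

\title{\bf A Threshold for Exact Zero-Shot Transfer\\ in Generic LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask when the Linear Quadratic Gaussian (LQG) controller of a task can be computed exactly without any demonstration of that task. A task pairs a cost with a noise model. The system, the costs and the covariances are unknown, and expert trajectories are given for the pairs that form the edges of a bipartite graph. For almost every problem with $m$ inputs, $l$ outputs and a known number $n\ge 8ml$ of states, the answer is governed by an integer $\sigma$ that depends only on $m$, $l$ and the degrees of the graph. If $\sigma>m+l$, trajectories of length $2n(l+1)-1$ determine the system up to a change of coordinates, with probability one and despite the process and measurement noise. They also determine the controllers of all pairs, excluding vertices of isolated edges. If $\sigma<m+l$, no finite trajectories determine the system or a single missing controller. The case of equality is left open. In particular, under the same assumptions, four experts reveal the system when $1/3<m/l<3$, whereas no number of experts that differ only in their costs does.
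\end{abstract}

\section{Introduction}
Modular learning seeks to solve new tasks by recombining parts of known solutions. If a policy consists of a perception module and a decision module, one hopes to observe experts for a few combinations and to obtain the other combinations without further data. The difficulty is that demonstrations show only the composite policies. The modules are hidden, and so are the coordinates in which they communicate.

LQG control is a natural setting for this question, because its modularity is a theorem. The optimal controller combines a Kalman gain, which does not depend on the cost, with a regulator gain, which does not depend on the noise \cite{ZDG}. We consider one unknown system operated under several costs and several noise models, for instance a vehicle with different objectives in different weather. We ask which pairs must be demonstrated to determine the remaining ones, and whether this is possible without determining the system itself.

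\smallskip\noindent
\textbf{Related work.} Our starting point is the work of Guo, Al Makdah, Krishnan and Pasqualetti \cite{GAKP}. Building on \cite{AKKP}, they observe that expert data obey an exact linear relation even when the system is noisy. For single-input systems with one noise model, they learn an estimation matrix from $n+1$ diverse source tasks and use it to shorten the demonstration of a target task. Representation transfer under state feedback is analyzed in \cite{Zhang}, and transfer between different systems in \cite{GP}. All these methods require data from the target task. The multitask LQG method of \cite{Toso} learns one controller for all tasks, with a suboptimality that depends on their heterogeneity. Zero-shot recombination of policy modules is studied experimentally in \cite{Devin}.

A second line of work asks what optimal behavior reveals about the dynamics. For Markov decision processes, answers are known given policies for rich families of goals \cite{Richens}, numerical $Q$-values \cite{Letcher}, or the optimal actions for every reward \cite{Batra}. In \cite{YuNi}, deterministic linear dynamics are recovered from state trajectories generated by a time-varying optimal gain. In closed-loop identification, switching among at least $1+m/l$ suitable regulators yields consistent estimates as the data grow \cite{SLG}. Here the state is hidden, the system is noisy, and we seek exact answers from finitely many samples of finitely many experts. Finally, when the system is known, a single controller typically admits several observer-based realizations, which correspond to partitions of the closed-loop poles \cite{BF}.

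\smallskip\noindent
\textbf{Contribution of the paper.} Our results hold for almost every problem with $n\ge 8ml$ and for every graph of demonstrated tasks. First, we introduce an index $\sigma$ that counts the reuse of costs and noise models, and we prove that $\sigma>m+l$ yields exact identification of the system and zero-shot transfer. This condition does not involve the state dimension and does not require a connected graph. Second, we prove that $\sigma<m+l$ rules out the exact recovery of every missing controller. Hence, away from equality, one new controller can be inferred only if the whole system can. Third, we show that the least number of experts that identify the system is $\frac23\max\{m/l,l/m\}$, up to an additive error of four.

\section{Problem formulation and preliminary results}
Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),
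\end{equation}
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^l$, and $(A,B,C)$ is minimal. A \emph{cost} $i$ is the long-run expected average of $x^\T Q_ix+u^\T R_iu$. Under a \emph{noise model} $j$, the sequences $w$ and $v$ are independent, white and Gaussian, with zero mean and covariances $W_j$ and $V_j$. All weights and covariances are positive definite. The optimal controller for the task $(i,j)$ is
\begin{equation}\label{eq:ctrl}
\hat x(t+1)=(I-L_jC)\big(A\hat x(t)+Bu(t)\big)+L_jy(t+1),\qquad u(t)=K_i\hat x(t),
\end{equation}
where $K_i$ is the regulator gain and $L_j$ is the Kalman gain \cite{ZDG}.

A \emph{design} $\Gamma$ is a finite bipartite graph, without isolated vertices, between costs and noise models. We write $d_v$ for the degree of a vertex $v$, and call $v$ \emph{shared} if $d_v\ge2$ and a \emph{leaf} otherwise. An edge between two leaves is \emph{isolated}, and a pair $(i,j)$ that is not an edge is \emph{missing}. For every edge we are given a demonstration $\{u(t),y(t)\}_{t=0}^T$ of \eqref{eq:sys}--\eqref{eq:ctrl}. The demonstrations are independent and start from arbitrary deterministic values of $x(0)$ and $\hat x(0)$. The learner knows $n$, $\Gamma$ and the demonstrations.

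An \emph{instance} is a choice of the system, the weights and the covariances, and ``almost every'' refers to Lebesgue measure on instances. An instance is \emph{consistent} with the data if its controllers, from some initial estimates, map the recorded outputs to the recorded inputs.

It is convenient to embed the instances in an algebraic family. A \emph{model} is a tuple of complex matrices $\theta=(A,B,H,D,\{K_i\},\{L_j\})$, with $H$ of size $l\times n$ and $D$ of size $l\times m$. Let
\begin{gather*}
A_i=A+BK_i,\qquad H_i=H+DK_i,\qquad E_j=A-L_jH,\qquad F_j=B-L_jD,\\
\bar A_{ij}=A_i-L_jH_i=E_j+F_jK_i .
\end{gather*}
Writing $z$ for $zI$, the \emph{plant} and the \emph{controllers} of $\theta$ are
\begin{equation}\label{eq:tf}
P(z)=H(z-A)^{-1}B+D,\qquad G_{ij}(z)=K_i(z-\bar A_{ij})^{-1}L_j .
\end{equation}
An instance defines the model with $H=CA$ and $D=CB$. Then $P(z)=zC(z-A)^{-1}B$, and $G_{ij}$ is the transfer matrix of \eqref{eq:ctrl} from $y(t+1)$ to $u(t)$. Let $\Phi(\theta)$ list the first $2n$ Markov parameters of $G_e$ for all edges $e$. The map $\Phi$ is polynomial, and two models have the same image exactly when they have the same controllers on $\Gamma$.

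We use two symmetries.
\begin{itemize}
\item \emph{Shift.} Adding $D_0$ to $D$ changes $P$ into $P+D_0$ and $G_{ij}$ into $(I+G_{ij}D_0)^{-1}G_{ij}$.
\item \emph{Transposition.} The plant $(A^\T,H^\T,B^\T,D^\T)$, with regulator gains $-L_j^\T$ and estimator gains $-K_i^\T$, has controllers $G_{ij}^\T$. This exchanges costs with noise models, and $m$ with $l$.
\end{itemize}

A model is \emph{generic} if its entries are algebraically independent over $\mathbb Q$. Generic models are dense, and any one is mapped to any other by a field automorphism of $\mathbb C$. At a generic model the realizations \eqref{eq:tf} are minimal, and the matrices $A$, $A_i$, $E_j$, $\bar A_{ij}$ have simple, pairwise disjoint spectra. When some matrices are fixed, a generic choice of the others means one outside a proper algebraic subset.

The next two lemmas reduce the learning problem to the study of $\Phi$. The first is a persistency of excitation argument in the spirit of \cite{GAKP}. All lemmas are proved in the Appendix.

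\begin{lemma}\name{Learning the demonstrated controllers}\label{lem:data}
If $T\ge 2n(l+1)-1$, then, with probability one, every consistent instance has the true controller $G_e$ on every edge $e$.
\end{lemma}

\begin{lemma}\name{Optimal gains are locally free}\label{lem:free}
Let $n\ge\max\{m,l\}$. At almost every instance, the map from instances to $(A,B,C,\{K_i\},\{L_j\})$ is a submersion, and the entries of its value are algebraically independent. In particular, a shift makes the associated model generic.
\end{lemma}

\section{Zero-shot transfer and exact identification from shared modules}
Define the \emph{reuse index} of a design as
\begin{equation}\label{eq:sigma}
\sigma(\Gamma)=\sum_{\text{costs }i}\min\{l,(d_i-1)m\}\;+\sum_{\text{noise models }j}\min\{m,(d_j-1)l\}.
\end{equation}

\begin{theorem}\name{Threshold for zero-shot transfer}\label{thm:main}
Let $n\ge 8ml$ and let $\Gamma$ be any design. The following holds for almost every instance.
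\begin{enumerate}
\item Let $\sigma(\Gamma)>m+l$ and $T\ge 2n(l+1)-1$. With probability one, every consistent instance has, after one change of state coordinates, the true matrices $A$, $B$, $C$ and the true gain at every vertex that is not in an isolated edge. In particular, the controllers of all pairs of such vertices are determined.
\item Let $\sigma(\Gamma)<m+l$. There is a smooth arc of instances through the true one along which all demonstrated controllers are constant, while the plant and each missing controller take pairwise distinct values. For every finite $T$, with initial estimates matched along the arc, any estimator of the plant or of a missing controller is exact with positive probability for at most countably many of these instances.
\end{enumerate}
\end{theorem}

In case (i) the learner can also solve any new LQG problem whose cost is specified in terms of inputs and outputs, under any of the recovered noise models. The setting of \cite{GAKP} has a single noise model, so $\sigma\le m$ and case (ii) applies for any number of costs.

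\begin{corollary}\name{Number of experts}\label{cor:number}
Let $n\ge 8ml$ and $\gamma=\max\{m/l,l/m\}$. For almost every instance, some design with $2\lfloor\gamma/3\rfloor+4$ experts determines the system, and no design with fewer than $\frac23(\gamma+1)$ experts does.
\end{corollary}
\begin{proof}
By the symmetry of \eqref{eq:sigma}, let $m\ge l$. The complete graph on $p=\lfloor\gamma/3\rfloor+2$ costs and two noise models has $\sigma=pl+2\min\{m,(p-1)l\}>m+l$. A design with $k$ edges has at most $k/2$ shared costs, so $\sigma\le\frac32lk$.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on an interpolation form of the separation principle. If $A_ix=\mu x$ with $x\neq0$ in a generic model, then, for every $j$,
\begin{equation}\label{eq:point}
P(\mu)K_ix=H_ix,\qquad G_{ij}(\mu)H_ix=K_ix .
\end{equation}
We call the \emph{node} $\mu$, together with the direction of the vector $(K_ix,H_ix)$, a \emph{right point} of the cost $i$. Dually, if $\omega E_j=\lambda\omega$ with $\omega\ne0$, the row $\omega[F_j\;\;L_j]$ annihilates the graphs of $P(\lambda)$ and of every $G_{ij}(\lambda)$ in the $(u,y)$ space. We call $\lambda$, together with the direction of this row, a \emph{left point} of the noise model $j$. Thus each vertex has $n$ points, through which the plant and all the controllers of that vertex pass.

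\begin{lemma}\name{Points determine the plant}\label{lem:interp}
Let $\theta$ be generic and $n\ge\max\{m,l\}$. If a proper transfer matrix $P'$ of McMillan degree $n$ passes through $\alpha$ right points and $\beta$ left points of $\theta$, and
\[
l\alpha+m\beta\ge n(m+l)+2ml,
\]
then $P'=P$.
\end{lemma}

A \emph{twin} of a generic model $\theta$ is a generic model $\theta'$ with $\Phi(\theta')=\Phi(\theta)$. Primes denote quantities of the twin. Let
\[
U_{ij}(z)=K_i(z-A_i)^{-1}L_j,\qquad Y_{ij}(z)=H_i(z-A_i)^{-1}L_j .
\]
Since $PU_{ij}=Y_{ij}-H(z-A)^{-1}L_j$, any two costs $i$ and $k$ satisfy
\begin{equation}\label{eq:UY}
P\,(U_{ij}-U_{kj})=Y_{ij}-Y_{kj}.
\end{equation}

\begin{lemma}\name{What shared vertices reveal}\label{lem:shared}
Let $n\ge8ml$ and let $\theta'$ be a twin of $\theta$.
\begin{enumerate}
\item If $m>l$, every shared cost $i$ has the same right points in $\theta$ and $\theta'$. Further, $U'_{ij}=U_{ij}$ and $Y'_{ij}=Y_{ij}$ on each of its edges.
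\item If $m=l$ and $\Gamma$ has at least three shared vertices, then $P'=P$.
\end{enumerate}
\end{lemma}

When $m>l$, a shared noise model of small degree does not reveal its points on its own. To measure what it contributes, we linearize $\Phi$. A variation of the plant matrices induces a variation $\Delta$ of $P$:
\[
S=\begin{bmatrix}\delta A&\delta B\\ \delta H&\delta D\end{bmatrix},\qquad
\Delta(z)=\begin{bmatrix}H(z-A)^{-1}&I\end{bmatrix}S\begin{bmatrix}(z-A)^{-1}B\\ I\end{bmatrix}.
\]
Let $\mc V$ be the space of all such $\Delta$. Take coprime fractions $H(z-A)^{-1}=M^{-1}\Psi$ and $(z-A)^{-1}B=\Xi N^{-1}$, with $M$ row reduced with row degrees $\nu_1,\dots,\nu_l$ and $N$ column reduced with column degrees $\kappa_1,\dots,\kappa_m$. Both lists sum to $n$. At a generic model they are \emph{balanced}, that is, the entries of each list differ by at most one.

\begin{lemma}\name{First-order conditions}\label{lem:first}
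For a minimal plant, the map $S\mapsto\Delta$ has a kernel of dimension $n^2$, and
\begin{equation}\label{eq:V}
\mc V=\{M^{-1}\Pi N^{-1}:\ \Pi\text{ polynomial},\ \deg\Pi_{bk}\le\nu_b+\kappa_k\}.
\end{equation}
At a generic model, $S$ extends to a vector of $\Ker d\Phi$ if and only if
\begin{align}
K_i\big[(\mu-E_j)^{-1}L_j-(\mu-E_k)^{-1}L_k\big]\Delta(\mu)K_ix&=0,\label{eq:C}\\
\omega L_j\,\Delta(\lambda)\big[U_{ij}(\lambda)-U_{kj}(\lambda)\big]&=0.\label{eq:N}
\end{align}
Here \eqref{eq:C} ranges over the costs $i$, their neighbors $j,k$ and the eigenpairs $(\mu,x)$ of $A_i$, and \eqref{eq:N} over the noise models $j$, their neighbors $i,k$ and the left eigenpairs $(\lambda,\omega)$ of $E_j$. The extension is unique. If $n\ge m\ge l$, then \eqref{eq:C} is equivalent to
\begin{equation}\label{eq:C2}
\Delta(\mu)K_ix=0\quad\text{for every shared cost $i$ and every eigenpair of $A_i$.}
\end{equation}
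\end{lemma}

For each eigenvalue, \eqref{eq:C} imposes $(d_i-1)m$ equations on a vector with $l$ entries, and \eqref{eq:N} imposes $(d_j-1)l$ equations on a row with $m$ entries. Hence there are at most $n\sigma$ independent equations, to be compared with the $n(m+l)$ parameters of the system. These equations are coupled through the graph. The next lemma, which is the core of the proof, shows that their rank is nevertheless nearly maximal. Let $\mc K(\Gamma)\subseteq\mc V$ be their solution space.

\begin{lemma}\name{Rank of the first-order conditions}\label{lem:rank}
Let $m\ge l$ and $n\ge8ml$, and let $\theta$ be generic.
\begin{enumerate}
\item If $\sigma\le m+l$, then $\dim\mc K(\Gamma)\le n(m+l-\sigma)+6ml$. If $\sigma>m+l$, then $\mc K(\Gamma)=\{0\}$.
\item Let $\sigma>m+l$, and let $(i,j)$ be an edge with $i$ a leaf and $j$ shared. Let $g\in\mathbb C^n$. Suppose that, for every row $\xi$, the variation of $G_{ij}$ induced by $\delta\bar A_{ij}=g\xi$, with its gains and all other controllers fixed, belongs to $\Image d\Phi$. Then $g=0$.
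\end{enumerate}
\end{lemma}

We pass from first-order to global uniqueness by comparing the tangent spaces at two generic preimages. This idea comes from generic rigidity \cite{Connelly} and tensor identifiability \cite{CO}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: twins have the same plant.} By transposition, assume $m\ge l$. If $m=l$, then $\sigma>2m$ means that at least three vertices are shared, and Lemma~\ref{lem:shared}(ii) applies. Let $m>l$.

Suppose first that no shared noise model is adjacent to a leaf. The twin has balanced indices, so we may choose $M'$ with the same row degrees as $M$. Let $\Delta=M^{-1}M'(P'-P)$. The matrix $M\Delta N=(M'P')N-M'(PN)$ satisfies the degree bounds in \eqref{eq:V}, so $\Delta\in\mc V$. Lemma~\ref{lem:shared}(i) and \eqref{eq:point} give \eqref{eq:C2}. The same lemma and \eqref{eq:UY} give \eqref{eq:N}. By Lemma~\ref{lem:rank}(i), $\Delta=0$.

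Suppose instead that a shared noise model $j$ is adjacent to a leaf $i$. The images of $d\Phi$ at $\theta$ and $\theta'$ coincide, because both equal the tangent space at $\Phi(\theta)$ to the closure of the image of $\Phi$. Change the state coordinates of $\theta'$ so that
\[
(\bar A'_{ij},L'_j,K'_i)=(\bar A_{ij},L_j,K_i).
\]
This affects neither that image nor the points. A variation $\delta K_i=Z$ changes only the controller $G_{ij}$. It gives $\delta\bar A_{ij}=F_jZ$ at $\theta$ and $\delta\bar A_{ij}=F'_jZ$ at $\theta'$. Subtracting the two, we see that every column of $F'_j-F_j$ satisfies the hypothesis of Lemma~\ref{lem:rank}(ii). Thus $F'_j=F_j$ and $E'_j=E_j$, so $j$ has the same left points in both models.

If at least two costs are shared, $P'$ therefore passes through $2n$ right points and $n$ left points of $\theta$. Otherwise, $\sigma>m+l$ forces at least two shared noise models. Each is adjacent to a leaf, so $P'$ passes through $2n$ left points. In both cases Lemma~\ref{lem:interp} gives $P'=P$.

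\emph{Step 2: from twins to arbitrary models.} Every automorphism of $\mathbb C$ that fixes the field $\mathbb Q(\Phi(\theta))$ maps $\theta$ to a twin. By Step 1, it fixes $D$ and the first $2n$ Markov parameters of $P$. These numbers therefore belong to $\mathbb Q(\Phi(\theta))$. After clearing denominators we obtain polynomial identities that hold at a generic model, and hence at all models. The denominators do not vanish at $\Phi(\theta)$. Consequently every model $\theta'$ with $\Phi(\theta')=\Phi(\theta)$, generic or not, has $P'=P$.

Now let $\theta$ and $\theta'$ be the models of the true instance and of a consistent one. By Lemma~\ref{lem:data} they have the same controllers on $\Gamma$. Shifting both as in Lemma~\ref{lem:free} preserves this equality, and so $P'=P$. By minimality, a change of coordinates gives $(A',B',H',D')=(A,B,H,D)$. Since $A$ is invertible, $C'=C$.

\emph{Step 3: the gains.} Let $\chi_i$ and $\chi_j$ be the characteristic polynomials of $A_i$ and $E_j$. On each edge the two closed loops are similar, so $\chi'_i\chi'_j=\chi_i\chi_j$. If a vertex $v$ has two neighbors, their polynomials are coprime. Then $\chi'_v$ divides $\chi_v$, and the two are equal. It follows that $\chi'_i=\chi_i$ and $\chi'_j=\chi_j$ on every edge that is not isolated.

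On such an edge, let $J$ be the similarity between the two controllers, so that $J\bar A_{ij}=\bar A'_{ij}J$, $JL_j=L'_j$ and $K'_iJ=K_i$. These relations give
\[
JA_i-E'_jJ=BK_i+L'_jH=A_i-E'_j .
\]
The spectra of $A_i$ and $E'_j$ are disjoint, so $J=I$ is the only solution. Hence $K'_i=K_i$ and $L'_j=L_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\Phi_0$ be the map $\Phi$ as a function of the real matrices $(A,B,C,\{K_i\},\{L_j\})$. By Lemma~\ref{lem:free}, its rank is maximal, and hence locally constant, at the true instance. Lemma~\ref{lem:first} applies there after a shift, since its conditions do not involve $D$. As $A$ is invertible, the variations $S$ induced by $(\delta A,\delta B,\delta C)$ form a space of dimension $n^2+n(m+l)$. Therefore
\begin{equation}\label{eq:lower}
\dim\Ker d\Phi_0\ge n^2+n(m+l-\sigma).
\end{equation}
In particular, $\Delta$ does not vanish on all of this kernel.

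Let $e=(i,j)$ be missing. Adding $e$ to $\Gamma$ increases $\sigma$. Otherwise $i$ and $j$ would already contribute $l$ and $m$ to \eqref{eq:sigma}, contradicting $\sigma<m+l$. By Lemma~\ref{lem:rank}(i), and transposition if needed, the kernel for the enlarged design has dimension at most
\[
n^2+n(m+l-\sigma-1)+6ml,
\]
which is smaller than the bound in \eqref{eq:lower}. So the variation of $G_e$ does not vanish on all of $\Ker d\Phi_0$.

A real vector space is not a finite union of proper subspaces. Hence one kernel vector changes $P$ and every missing controller. By the constant rank theorem it is tangent to a curve on which $\Phi_0$ is constant. On a short arc, one Markov parameter of $P$ and one of each missing controller are strictly monotone. By Lemma~\ref{lem:free}, the arc lifts to an arc of instances.

Along the arc, transform each initial estimate by the similarity between the corresponding controller realizations. The inputs are then the same function of the outputs for all instances, and the outputs have a positive density because $V_j\succ0$. Thus the laws of the data are mutually absolutely continuous. The events on which an estimator returns the correct values for different instances are disjoint, so at most countably many have positive probability.
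\end{proof}

\begin{remark}\name{Computing the plant}
Let $m>l$ and $\sigma>m+l$, and let every cost be shared. Then the proof is constructive. The right points of a cost are found where the difference of two of its controllers loses rank, and they give $U_{ij}$ and $Y_{ij}$ as in Lemma~\ref{lem:shared}. One then solves a linear system for the polynomial rows of degree at most $\lceil n/l\rceil$ that annihilate these points and the input-output pairs in \eqref{eq:UY}. By Lemma~\ref{lem:rank}(i), the solutions are exactly the difference equations of $P$ with that lag. We do not provide an efficient method for general designs.
\end{remark}

\begin{remark}\name{Scope of the threshold}
Theorem~\ref{thm:main} concerns exact recovery from finite records of the signals that the experts receive and apply. Part (ii) does not exclude statistical estimates that converge as $T$ grows. The theorem makes no claim when $\sigma=m+l$ or $n<8ml$.
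\end{remark}

\section{Illustrative example}
Let $m=2$, $l=1$ and $n\ge16$, so that the threshold is $3$. The table applies Theorem~\ref{thm:main} to five designs. Its second and last rows show that connectivity is neither sufficient nor necessary for zero-shot transfer.

\begin{center}
\begin{tabular}{lccl}
\toprule
Design & Experts & $\sigma$ & Outcome\\
\midrule
One noise model, $p\ge3$ costs & $p$ & 2 & system undetermined\\
Path with three edges & 3 & 2 & system and missing controller undetermined\\
Complete $2\times2$ graph & 4 & 4 & system determined\\
Path with five edges & 5 & 4 & system and all nine controllers determined\\
Four disjoint two-edge paths & 8 & 4 & system and all controllers determined\\
\bottomrule
\end{tabular}
\end{center}

The mechanism can be followed by hand for a scalar system, although this case lies outside the assumptions of the theorem. Normalize $C=1$. The expert $(i,j)$ obeys
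\[
u(t+1)=a_{ij}u(t)+b_{ij}y(t+1),\qquad a_{ij}=(1-L_j)(A+BK_i),\quad b_{ij}=K_iL_j .
\]
Take $A=2$, $B=1$, $R_i=V_j=1$, $(Q_1,Q_2)=(3.5,0.8)$ and $(W_1,W_2)=(0.8,5.4)$. Three demonstrations reveal
\[
(a_{11},b_{11})=(0.05,-1.4),\quad (a_{12},b_{12})=(0.025,-1.575),\quad (a_{21},b_{21})=(0.08,-1.28).
\]
The shared cost gives $(1-L_1)/(1-L_2)=2$ and $L_2/L_1=1.125$, so $L_1=0.8$ and $L_2=0.9$. The shared noise model then gives $K_1=-1.75$, $K_2=-1.6$, $A+BK_1=0.25$ and $A+BK_2=0.4$. We recover $A=2$, $B=1$ and the missing controller $(a_{22},b_{22})=(0.04,-1.44)$ without averaging any noise.

\section{Conclusion}
For almost every LQG problem with $n\ge8ml$, a count of how often costs and noise models are reused separates two regimes. Above $m+l$, finite demonstrations determine the system and allow the gains outside isolated edges to be recombined freely. Below $m+l$, they determine no controller that was not demonstrated. Open questions include the case of equality, small state dimensions, efficient algorithms for general designs, and the effect of errors in the recorded signals.

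\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{subsection}{0}
\setcounter{theorem}{0}

\subsection{Proof of Lemma~\ref{lem:data}}
The difference between the true controller and a consistent one is a system of order $2n$ whose output vanishes for $0\le t\le T$. Multiply its transfer matrix by its characteristic polynomial to obtain $\sum_{k<2n}N_kz^k$. The Cayley--Hamilton theorem gives
\[
\sum_{k=0}^{2n-1}N_k\,y(t+1+k)=0,\qquad 0\le t\le 2nl-1 .
\]
The square block Hankel matrix in this equation is invertible for the sequence in which $y(2nk)$ is the $k$-th unit vector, $1\le k\le l$, and all other samples vanish. Its determinant is thus a nonzero polynomial in the outputs. These have a density, so almost surely the matrix is invertible and all $N_k$ vanish. \qed

\subsection{Proof of Lemma~\ref{lem:free}}
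Fix a system with $A$ invertible and $B$, $C$ of full rank. Let $\Sigma$ be the stabilizing solution of the control Riccati equation. It is analytic in $(Q,R)$, and the equation expresses $Q$ analytically in $(\Sigma,R)$. So $(\Sigma,R)$ are local coordinates for the weights. Differentiating $RK+B^\T\Sigma(A+BK)=0$ gives
\[
(R+B^\T\Sigma B)\,\delta K=-\big(B^\T\delta\Sigma-\delta R\,R^{-1}B^\T\Sigma\big)(A+BK).
\]
The last factor is invertible because $(I+BR^{-1}B^\T\Sigma)(A+BK)=A$. The term $B^\T\delta\Sigma$ ranges over all matrices $Z$ with $ZB$ symmetric. It therefore suffices that the skew part of $\delta R\,R^{-1}B^\T\Sigma B$ be arbitrary. In input coordinates with $R=I$ and $B^\T\Sigma B$ diagonal, this holds when the diagonal entries are distinct, which is true for almost all $(\Sigma,R)$.

The same argument applies to $L$, since $-(AL)^\T$ is the regulator gain of $(A^\T,C^\T,W,V)$. Finally, submersions pull null sets back to null sets, and there are countably many polynomials over $\mathbb Q$. Replacing $C$ by $CA$ preserves algebraic independence. \qed

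\subsection{Facts on polynomial matrices}
We use the following facts and their transposes.

\smallskip\noindent
(F1) \cite{Kailath} Let $(A,B)$ be controllable with $B$ injective. In a suitable state basis, $\Xi$ is block diagonal with blocks $(1,z,\dots,z^{\kappa_k-1})^\T$. Thus $K\Xi$ ranges over all polynomial matrices with column degrees less than $\kappa_k$. The matrix $N-K\Xi$ is column reduced with degrees $\kappa_k$, and its determinant is proportional to $\det(z-A-BK)$. If $A$ is cyclic, the indices are balanced for generic $B$, as the choice $B=[b\;\;A^{\kappa_1}b\;\;A^{\kappa_1+\kappa_2}b\;\cdots]$ with a cyclic vector $b$ and balanced $\kappa_k$ shows.

\smallskip\noindent
(F2) \cite{DVD} A generic polynomial matrix with more rows than columns and with prescribed column degrees has full column rank at every $z\in\mathbb C$. Its left kernel has a minimal basis whose row degrees are balanced and have the same sum as the column degrees. A minimal basis has full row rank at every $z$. The polynomial kernel vectors of degree at most $\nu$ are its combinations in which a row of degree $k$ has a polynomial coefficient of degree at most $\nu-k$.

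\smallskip\noindent
(F3) If $(A,B)$ is controllable and $A$ has simple spectrum, a generic gain has generic nodes $\mu_k$ and input directions $u_k$. Indeed, these are realized by the gain with $K(\mu_k-A)^{-1}Bu_k=u_k$ whenever the vectors $(\mu_k-A)^{-1}Bu_k$ are independent. By the Cauchy determinant, this is the case if all $u_k$ equal one vector $u$ with $Bu$ cyclic.

\begin{lemma}\name{Generic interpolation}\label{lem:count}
Let $e_1,\dots,e_\rho$ be balanced integers, let the $z_k$ be distinct, and let the $S_k$ be generic $\rho\times s_k$ matrices. The polynomial rows $p$ with $\deg p_a<e_a$ and $p(z_k)S_k=0$ form a space of dimension
\[
\Big(\sum_a e_a-\sum_k\min\{s_k,\rho\}\Big)_+ ,
\]
where $(\cdot)_+$ is the positive part and $p_a=0$ if $e_a\le0$.
\end{lemma}
\begin{proof}
Assume $s_k\le\rho$ and $e_1\ge\dots\ge e_\rho$. Split $p=[p'\;\;p'']$ after $s_1$ entries. The first condition reads $p'(z_1)=p''(z_1)X$ for a constant matrix $X$. Equivalently, $p'=p''X+(z-z_1)\tilde p$ with $\deg\tilde p_a<e_a-1$. The degree bounds of $[\tilde p\;\;p'']$ are again balanced. The substitution is invertible at the other nodes, so the remaining conditions stay generic. We conclude by induction, using $\sum_a(e_a)_+=(\sum_ae_a)_+$ for balanced integers.
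\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}
The graphs of $P(z)$ extend to a subbundle $\mc P\cong\bigoplus_k\mc O(-\kappa_k)$ of the trivial bundle of rank $m+l$ over the Riemann sphere, with quotient $\mc Q\cong\bigoplus_b\mc O(\nu_b)$ \cite{MH}. Likewise $P'$ defines a subbundle $\mc P'$ of degree $-n$. Recall that every vector bundle on the sphere is a sum of line bundles.

Suppose that $P-P'$ has normal rank $r\ge1$. Let $\mc S$ and $\mc T$ be the subbundles whose fibers are, at almost all $z$, the intersection and the sum of $\mc P(z)$ and $\mc P'(z)$. Let their degrees be $-s$ and $-t$. The map $\mc P/\mc S\to\mc T/\mc P'$ between bundles of rank $r$ has a nonzero determinant with $g=2n-s-t$ zeros, counted with multiplicity. The nodes are distinct, so at most $g$ of the given points lie over these zeros. The remaining $\alpha'$ right points lie in $\mc S$, and the remaining $\beta'$ left points annihilate $\mc T$.

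The bundle $(\mc P/\mc S)^*\subseteq\mc P^*$ has rank $r$ and degree $n-s$. It therefore has a summand $\mc O(-k)$ with $k\le(s-n)/r$. This gives a nonzero section of $\mc P^*(k)$ that vanishes on the $\alpha'$ right points. Such sections are polynomial rows with degrees at most $\kappa_1+k,\dots,\kappa_m+k$. By (F3) and Lemma~\ref{lem:count}, $\alpha'<n+m(k+1)$. The same argument for $\mc T/\mc P\subseteq\mc Q$ bounds $\beta'$, and so
\[
\alpha'<n+m+\frac{m(s-n)}r,\qquad \beta'<n+l+\frac{l(t-n)}r .
\]
Since $r\le\min\{m,l\}$, we obtain
\[
l\alpha+m\beta<n(m+l)+2ml-\frac{ml}{r}\,g+\max\{m,l\}\,g\le n(m+l)+2ml,
\]
a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:shared}}
Let $j$ and $k$ be two neighbors of the cost $i$. The resolvent identity gives
\begin{equation}\label{eq:factor}
G_{ij}-G_{ik}=\big[K_i(z-\bar A_{ij})^{-1}(L_j-L_k)\big]\big[I-H_i(z-\bar A_{ik})^{-1}L_k\big].
\end{equation}
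The second factor has determinant $\chi_i(z)/\det(z-\bar A_{ik})$. Consider a right point of $i$ in a twin, with node $\mu$ and direction $(u,y)$. The node is not a pole of either controller. By \eqref{eq:point}, $u=G_{ij}(\mu)y$, and $y\ne0$ lies in the kernel of \eqref{eq:factor} at $\mu$.

(i) We may use $\bar A_{ij}$ as a coordinate in place of $A$, so the triple $(\bar A_{ij},L_j-L_k,K_i)$ is generic. By (F1) and (F2), the first factor in \eqref{eq:factor} is injective at every finite point that is not a pole. Thus $\mu$ is a root of $\chi_i$, and the kernel there has dimension one. Hence the $n$ right points coincide in the two models.

Matching eigenvectors yields a similarity that takes $(A'_i,K'_i,H'_i)$ to $(A_i,K_i,H_i)$. Let it take $L'_j$ to $\tilde L$. Identity \eqref{eq:factor}, with $\tilde L$ in place of $L_k$, gives $K_i(z-\bar A_{ij})^{-1}(L_j-\tilde L)=0$. By observability $\tilde L=L_j$, which proves the claim.

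(ii) Let $s_i$ be the determinant of the first factor in \eqref{eq:factor}, multiplied by $\det(z-\bar A_{ij})$. By (F1), it is proportional to the determinant of a generic square polynomial matrix whose column degrees sum to $n-m$. A diagonal example shows that it has $n-m$ simple roots. It is coprime to $\chi_i$, because $H_i$ assigns the spectrum of $\bar A_{ij}+L_jH_i$ freely. Consequently the nodes of a twin at $i$ are roots of $\chi_is_i$, at least one of them is a root of $\chi_i$, and each node determines its direction. By transposition, the same holds at shared noise models.

Fix three shared vertices and their six polynomials $\chi_v$, $s_v$. We claim that any two roots of one $\chi_v$ are exchanged by an automorphism of $\mathbb C$ that fixes $\theta$ and all the other roots of the six polynomials.

To prove this, assume by transposition that $v$ is a cost, and use $A_v$ as a coordinate in place of $A$. Fix it at a cyclic matrix with one double eigenvalue and all others simple. For generic values of the other coordinates, each of the other five polynomials has full degree and simple roots. For the characteristic polynomials this follows from pole assignment. For the three polynomials $s$, set $B$, $H$, $D$ to zero, so that every $\bar A_e$ equals $A_v$, and use the diagonal example again.

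At a cyclic matrix, the map to the characteristic polynomial is a submersion. So a small loop of models around the discriminant of $\chi_v$ exchanges two of its roots and fixes all other roots. The monodromy group acts on the roots of $\chi_v$ as the full symmetric group. By conjugation, it contains every such transposition. The monodromy group is the Galois group over the field of complex rational functions of the model \cite{Harris}, which is a subgroup of the Galois group over $\mathbb Q(\theta)$. The elements of the latter extend to automorphisms of $\mathbb C$, and the claim follows.

Now let $\mu$ be a root of $\chi_v$ that is not a node of $\theta'$ at $v$. Use the claim to exchange it with a root of $\chi_v$ that is such a node. The automorphism maps $\theta'$ to a twin $\theta''$ that has the node $\mu$ and shares $3n-1$ points with $\theta'$. Since $m(3n-1)\ge2mn+2m^2$, Lemma~\ref{lem:interp} applied to $\theta'$ gives $P''=P'$. Thus $P'$ passes through the point of $\theta$ at $\mu$. It follows that $P'$ passes through all $3n$ points of $\theta$ at the three vertices, and Lemma~\ref{lem:interp} gives $P'=P$. \qed

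\subsection{Proof of Lemma~\ref{lem:first}}
A variation of a minimal realization leaves the transfer matrix unchanged to first order exactly when it is tangent to the similarity orbit, which has dimension $n^2$. Hence $\dim\mc V=n(m+l)+ml$. The matrix
\[
M\Delta N=\begin{bmatrix}\Psi&M\end{bmatrix}S\begin{bmatrix}\Xi\\N\end{bmatrix}
\]
satisfies the degree bounds in \eqref{eq:V}, and these bounds define a space of the same dimension. This proves \eqref{eq:V}.

For the same reason, $\delta G_e=0$ on an edge $e=(i,j)$ exactly when some matrix $X_e$ satisfies $\delta L_j=X_eL_j$, $\delta K_i=-K_iX_e$ and $\delta\bar A_e=X_e\bar A_e-\bar A_eX_e$. Given the first two equations, the third becomes
\begin{equation}\label{eq:sylv}
X_eA_i-E_jX_e=\begin{bmatrix}I&-L_j\end{bmatrix}S\begin{bmatrix}I\\K_i\end{bmatrix},
\end{equation}
which has a unique solution. So $S$ extends, uniquely, exactly when $K_iX_e$ depends only on $i$ and $X_eL_j$ depends only on $j$. The eigenvectors satisfy $x=(\mu-A)^{-1}BK_ix$ and $\omega=-\omega L_jH(\lambda-A)^{-1}$. Multiplying \eqref{eq:sylv} by them gives
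\begin{align*}
X_ex&=(\mu-A)^{-1}(\delta A+\delta B\,K_i)x-(\mu-E_j)^{-1}L_j\Delta(\mu)K_ix,\\
\omega X_e&=-\omega(\delta A-L_j\delta H)(\lambda-A)^{-1}+\omega L_j\Delta(\lambda)K_i(\lambda-A_i)^{-1}.
\end{align*}
The first terms on the right do not depend on $j$ and on $i$, respectively. This yields \eqref{eq:C} and \eqref{eq:N}.

If $n\ge m\ge l$, the $m\times l$ matrix in front of $\Delta(\mu)$ in \eqref{eq:C} is generically injective. Indeed, for $L_k=0$ it is $K_i(\mu-A)^{-1}L_j$ times an invertible matrix. This gives \eqref{eq:C2}. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
\emph{Step 1: reduction to one model.} Number the shared costs $1,\dots,h$. For each noise model $j$, choose a reference neighbor $r(j)$. This is its shared neighbor of least index if it has one, and a leaf otherwise. In (ii), we choose it different from the given leaf. It suffices to impose \eqref{eq:N} with $k=r(j)$.

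Under the hypothesis of (ii), equation \eqref{eq:sylv} on the edge $(i,j)$ acquires the term $-g\xi$ on the right. So, for every $\xi$, some $\Delta\in\mc V$ satisfies \eqref{eq:C2} and \eqref{eq:N}, except that on this edge \eqref{eq:N} is replaced by
\begin{equation}\label{eq:forced}
\omega L_j\Delta(\lambda)\big[U_{ij}(\lambda)-U_{r(j)j}(\lambda)\big]=-(\omega g)\,\xi(\lambda-A_i)^{-1}L_j .
\end{equation}
Letting $\xi$ run through the $n$ unit rows gives a homogeneous linear system in $(g,\Delta_1,\dots,\Delta_n)$. We will show that it has only the zero solution.

Both claims are thus lower bounds on the ranks of linear systems. These systems vary continuously with $\theta$ as long as the plant is minimal, the eigenvalues of each $A_i$ and $E_j$ are simple, and the resolvents involved exist. A bound at one such model holds at nearby generic models, and hence at all generic models.

\emph{Step 2: a model that separates the rows.} Let $A$ be diagonal with distinct entries, partitioned into $l$ blocks of balanced sizes $\nu_b\ge8m$. Let row $b$ of $H$ be the indicator of block $b$. Let column $b$ of each $L_j$ be generic on block $b$ and zero elsewhere. Let $B$ be generic, so that the $\kappa_k$ are balanced.

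Then $M$ is diagonal, and the matrices $E_j$ are block diagonal. Their spectra are simple and disjoint from each other and from that of $A$. For an eigenvalue of block $b$, the row $\omega L_j$ is a nonzero multiple of the $b$-th unit row. Hence the conditions act separately on the rows of $\Pi=M\Delta N$.

Fix a row $\pi$ of $\Pi$, with index $b$, and write $\nu=\nu_b$. For each $j$, fix a set $\Lambda_j$ of $\nu-2$ eigenvalues of block $b$ of $E_j$. Let $t_j$ be the number of leaves adjacent to $j$ other than $r(j)$. For these leaves we retain \eqref{eq:N} only at $\lambda\in\Lambda_j$.

For such a leaf $i$, the derivative of $K_i\mapsto(U_{ij}(\lambda))_{\lambda\in\Lambda_j}$ at $K_i=0$ is right multiplication by the matrix with blocks $(\lambda-A)^{-1}L_j$. By the Cauchy determinant, this matrix has independent columns for up to $\nu-1\le\min_b\nu_b$ values of $\lambda$. So the derivative is onto. The gain of this leaf enters no other condition. Hence, whatever the other gains are, the leaves impose $lt_j$ generic linear conditions on $\pi(\lambda)$ at each $\lambda\in\Lambda_j$.

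Let $c=\sum_j\min\{m,(d_j-1)l\}$, so that $\sigma=lh+c$. We show that, for suitable gains, the retained conditions leave a space of rows of dimension at most
\begin{equation}\label{eq:rowbound}
\big(m(\nu+1)+n-hn-(\nu-2)c\big)_+ .
\end{equation}
Let $q=\sum_j(d_j-1-t_j)$ be the number of edges $(i,j)$ with $i$ shared and $i\ne r(j)$. If $q=0$, then $t_j=d_j-1$, and each shared cost imposes $n$ generic conditions by (F3). In this case \eqref{eq:rowbound} follows from Lemma~\ref{lem:count}.

\emph{Step 3: shared costs with a common noise model.} Suppose $q>0$. Choose $K_1$ and $Z_2,\dots,Z_h$ generic, and set
\[
K_i=K_1+\varepsilon^{h+1-i}Z_i,\qquad 2\le i\le h .
\]
Let $N_1=N-K_1\Xi$. For an eigenpair of $A_1$, the vector $N(\mu)^{-1}K_1x$ spans $\Ker N_1(\mu)$. By (F1), condition \eqref{eq:C2} for the first cost therefore says that $\pi=\varphi N_1$, with $\varphi$ a polynomial row of degree at most $\nu$.

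For $2\le i\le h$, let $\mc J_i$ be the set of neighbors $j$ of $i$ with $r(j)<i$, so that $q=\sum_i|\mc J_i|$. Since $N_1N^{-1}=I-K_1(z-A)^{-1}B$, the conditions of the cost $i$ and of its edges to $\mc J_i$ become
\begin{gather*}
\varphi(\mu)(K_i-K_1)x=0,\\
\varphi(\lambda)\big[(K_i-K_1)(\lambda-A_i)^{-1}-(K_{r(j)}-K_1)(\lambda-A_{r(j)})^{-1}\big]L_j=0 .
\end{gather*}
Divide by $\varepsilon^{h+1-i}$ and let $\varepsilon\to0$. The rank for small $\varepsilon$ is at least the rank of the limit system
\begin{equation}\label{eq:limit}
\varphi(\mu)Z_ix=0,\qquad \varphi(\lambda)Z_i(\lambda-A_1)^{-1}L_j=0\quad(j\in\mc J_i).
\end{equation}
Here $(\mu,x)$ ranges over the eigenpairs of $A_1$, and $\lambda$ over all $\nu$ eigenvalues of block $b$ of $E_j$. The first equation makes $\varphi(z)Z_i(z-A_1)^{-1}$ a polynomial of degree less than $\nu$. The second then gives the identity
\begin{equation}\label{eq:identity}
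\varphi(z)Z_i(z-A_1)^{-1}[L_j]_{j\in\mc J_i}=0 .
\end{equation}

The pairs $(A_1,L_j)$ are controllable, and any $m$ or fewer of the $L_j$ have jointly independent columns. By (F1), the identities \eqref{eq:identity} for any $q'\le m$ of the $q$ edges say that $\varphi$ annihilates a generic $m\times lq'$ polynomial matrix with prescribed column degrees. If $lq\ge m$, taking $q'=\lceil m/l\rceil$ gives $\varphi=0$.

Otherwise take $q'=q$. Let $\rho=m-lq$, and let $h'\ge1$ be the number of nonempty sets $\mc J_i$. The column degrees sum to $h'n-lq$. By (F2), $\varphi$ is a combination of $\rho$ basis rows, and the strict degree bounds of the coefficients are balanced with sum $\rho(\nu+1)-h'n+lq$. Each basis row has degree at least $\lfloor(n-m)/m\rfloor>2$. Consequently $\varphi=0$ as soon as it vanishes at $\nu-2$ points, since dividing out these zeros leaves a kernel vector of degree at most two.

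There remain $h-1-h'$ generic conditions at each of the $n$ eigenvalues of $A_1$, which come from the costs with empty $\mc J_i$. There also remain $lt_j$ generic conditions at each point of $\Lambda_j$. If one of these numbers is at least $\rho$, then $\varphi$ vanishes at $\nu-2$ points or more, and so it is zero. If not, Lemma~\ref{lem:count} gives the dimension
\[
\Big(m(\nu+1)-lq\nu-(h-1)n-l(\nu-2)\sum_jt_j\Big)_+ .
\]
This is at most \eqref{eq:rowbound}, because $l(q+\sum_jt_j)=l\sum_j(d_j-1)\ge c$.

\emph{Step 4: conclusion.} The generic choices above can be made simultaneously for all rows and all sets $\Lambda_j$. Since $l(\nu-2)\le n\le l(\nu+1)$, the bound \eqref{eq:rowbound} is at most
\[
\big((\nu-2)(m+l-\sigma)+3(m+l)\big)_+ .
\]
If $\sigma>m+l$, this is zero because $\nu-2\ge6m\ge3(m+l)$. Otherwise, its sum over the $l$ rows is at most $n(m+l-\sigma)+6ml$. This proves (i).

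For (ii), consider a solution $(g,\Delta_1,\dots,\Delta_n)$ at the special model, using the limit system if $q>0$. By linearity, there is a solution $\Delta$ for every $\xi$. Let $(\lambda_0,\omega_0)$ be a left eigenpair of $E_j$ in block $b$, and choose $\Lambda_j$ so that it does not contain $\lambda_0$. For generic $K_i$, the matrices $(\lambda-A_i)^{-1}L_j$ with $\lambda\in\Lambda_j\cup\{\lambda_0\}$ have jointly independent columns, as they do at $K_i=0$. So we can choose $\xi$ such that $\xi(\lambda-A_i)^{-1}L_j$ vanishes on $\Lambda_j$ but not at $\lambda_0$.

Row $b$ of the corresponding $\Delta$ then satisfies all the retained homogeneous conditions, and is therefore zero. Equation \eqref{eq:forced} at $\lambda_0$ gives $\omega_0g=0$. Since $\omega_0$ was arbitrary, $g=0$, and then all $\Delta_k$ vanish by the argument for (i). Injectivity persists for small $\varepsilon$, and Step 1 completes the proof. \qed

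\end{document}
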